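\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{algorithm}{Algorithm}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\eps}{\varepsilon}
\newcommand{\step}[1]{\par\smallskip\noindent\underline{#1}\ }

\title{The Price of Response Errors in Utility Preference Elicitation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Adaptive questionnaires such as the maximum utility split (MUS) scheme recover a utility function from comparisons of lotteries, provided that every response is correct. In this paper, we determine how many comparisons are needed when responses can be wrong. Consider Lipschitz utility functions that are concave, or S-shaped with an unknown reference point. If each response is reversed with a fixed probability, the smallest uniform error attainable with $m$ queries is of order $(\ln\ln m/m)^2$. For queries with a bounded number of outcomes, which include those of MUS, it is of order $(\ln m/m)^2$. If a small constant fraction of the responses is arbitrary, the optimal error is of order $(\ln m/m)^2$, and schemes with bounded queries do not converge. These rates are cases of one formula, which is tight simultaneously in the accuracy, the confidence level or number of errors, and the size of the lotteries. It rests on a sharp result in finite dimension: learning $n$ utility values to accuracy $\eps$ takes $(1+o(1))\,n\ln(\sqrt\kappa/\eps)/\I$ comparisons. Here $\I$ is the capacity of one response, and $\kappa$ equals $\ln(n/\delta)$ for random errors and failure probability $\delta$, or $K+2$ for $K$ arbitrary errors. The upper bounds come from a coded utility split scheme that is decoded by linear programming. The lower bound for random errors comes from an exact simulation of noisy comparisons by Gaussian observations.
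\end{abstract}

\noindent\textbf{Keywords:} Preference elicitation, Response errors, Design of lotteries, Query complexity, Noisy search

\section{Introduction}\label{sec:intro}

In the expected utility theory of von Neumann and Morgenstern~\cite{VNM}, a single function $u^*$ describes the risk preferences of a decision maker (DM), and a lottery $Y$ is worth $\E[u^*(Y)]$. A modeler who acts for the DM must first learn $u^*$, usually by asking which of two lotteries is better. Each response is a linear inequality for $u^*$, and the functions that satisfy these inequalities form an ambiguity set. Armbruster and Delage~\cite{AD} optimize against the worst member of this set, and they shrink it with the random utility split (RUS) and random relative utility split (RRUS) schemes. Since a DM answers only so many questions, the central issue is how many queries a given accuracy requires.

Guarantees of this kind are recent. Chen, Liu and Xu~\cite{MUS} propose the maximum utility split (MUS) scheme, which bisects the ambiguity set at the outcome where it is widest. For concave Lipschitz utility functions, they bound its error after $m$ queries by $O(\ln m/m)$ in the Kolmogorov (supremum) norm. Wei, Liu and Xu~\cite{CPM} give convergence rates for a coordinate-wise polyhedral method. Both analyses assume that the DM never errs, and one wrong response can remove $u^*$ from the ambiguity set permanently. Response errors are the first open problem listed in~\cite{MUS}. The second concerns S-shaped utility functions whose reference point is unknown.

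Several models of error are in use. Harless and Camerer~\cite{HC} and Toubia, Hauser and Garcia~\cite{THG} let each response be wrong with a constant probability. Bertsimas and O'Hair~\cite{BO} allow a bounded number of responses to be wrong in an arbitrary way. Saur\'e and Vielma~\cite{SV} use a logit model, under which Chen and Liu~\cite{CL} derive error bounds for the maximum likelihood estimate of a utility function. These works do not determine the least number of queries. Simchowitz et al.~\cite{SJSG} obtain bounds that match up to logarithmic factors for the related problem of learning a convex function from noisy values.

Searching for one number with erroneous comparisons is well understood; see~\cite{BZ,RMKWS,DLU} and the survey~\cite{Pelc}. One can learn $n$ numbers by searching for each separately, but then every search needs its own protection against errors. This costs $\ln n$ queries per number under random errors, as in the noisy decision trees of Feige et al.~\cite{FRPU}, and $K$ queries per number under $K$ arbitrary errors. Lotteries with several outcomes let the modeler ask about several numbers at once. If the DM could answer arbitrary yes/no questions, coding theory would reduce the cost of random errors to a constant factor. We show that comparisons of lotteries lie strictly between these two cases, and we determine their cost.

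Our contributions are the following.
\begin{itemize}
\item \textbf{Optimal number of queries.} We determine the number of queries up to constant factors, under random and under arbitrary errors, for every bound on the number of outcomes in a query (Theorem~\ref{thm:main}). The result covers concave, S-shaped and general increasing Lipschitz utility functions. Not knowing the reference point does not change the order. We also determine the order under logit errors (Theorem~\ref{thm:logit}).

\item \textbf{Sharp constant.} For $n$ unknown utility values we find the leading term of the number of queries (Theorem~\ref{thm:cube}). It is attained by a new scheme, the coded utility split (CUS), which bisects slightly more than $n$ linear combinations of the values.

\item \textbf{A method for lower bounds.} We show that randomly reversed responses can be generated exactly from Gaussian observations that reveal almost no more information than the capacity of the responses allows (Lemmas~\ref{lem:det} and~\ref{lem:record}). Given these observations, the posterior is a truncated Gaussian, whose tails cause the factor $\ln\ln m$.
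\end{itemize}

The closest phenomenon that we know is in noisy broadcast networks. There Gallager~\cite{Gal} learns $n$ bits with $O(n\ln\ln n)$ broadcasts, and Goyal, Kindler and Saks~\cite{GKS} prove that this is optimal. CUS shares Gallager's use of blocks of logarithmic size. The lower bound of~\cite{GKS} does not transfer to our setting: linear comparisons can perform a binary search over $\{0,1\}^n$ in lexicographic order, so they learn $n$ bits with $O(n)$ noisy responses. Our obstruction comes from the continuity of utility values.

Section~\ref{sec:model} describes the model and states the main results. Section~\ref{sec:cus} develops CUS, and Section~\ref{sec:lower} proves the lower bounds. Section~\ref{sec:proofmain} passes from finitely many values to utility functions. Section~\ref{sec:ext} treats logit errors, and Section~\ref{sec:conc} concludes.

\section{Preference questionnaires with response errors}\label{sec:model}

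\subsection{Specification of the true utility function}

Fix $L>1$ and let
\begin{align*}
\U_{IC}&:=\{u:[0,1]\to\R \mid u \text{ is nondecreasing},\ \mathrm{Lip}(u)\le L,\ u(0)=0,\ u(1)=1\},\\
\U_{S}&:=\{u\in\U_{IC}\mid u \text{ is convex on } [0,y_0] \text{ and concave on } [y_0,1] \text{ for some } y_0\in[0,1]\},\\
\U_{cv}&:=\{u\in\U_{IC}\mid u\text{ is concave}\}.
\end{align*}
Thus $\U_{cv}\subset\U_S\subset\U_{IC}$. Up to a change of scale these are the classes of~\cite{MUS}, except that neither the reference point $y_0$ nor its utility is given to the modeler.

\begin{assumption}
The DM has a fixed utility function $u^*\in\U$, where $\U$ is one of the three classes above and is known to the modeler.
\end{assumption}

We put $\nu:=2$ for $\U_{cv}$ and $\U_S$, and $\nu:=1$ for $\U_{IC}$.

\subsection{Queries and error models}

A \emph{query} is a pair $(W,Y)$ of lotteries with finitely many outcomes in $[0,1]$. Its \emph{size} is the number of outcomes in $(0,1)$ that occur in $W$ or $Y$. The queries of MUS and RUS have size $1$, and those of RRUS have size $3$. The correct response is $+1$ if $\E[u^*(Y)]\ge\E[u^*(W)]$, and $-1$ otherwise.

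A \emph{scheme} asks at most $m$ queries, each chosen in the light of the earlier responses, and returns a function $\hat u$. It \emph{succeeds} if $\|\hat u-u^*\|_\infty\le\eps$. In that case, maximizing the expectation of $\hat u$ over any set of lotteries loses at most $2\eps$ of true expected utility.

\begin{definition}[Error models]
In the \emph{random model}, each response is reversed independently with a fixed known probability $p\in(0,1/2)$. The scheme may be randomized, and for every $u^*$ it must succeed with probability at least $1-\delta$, where $\delta\in(0,1/2]$. In the \emph{adversarial model}, any set of at most $K$ responses may be reversed, where $K\ge0$ is a known integer. The scheme is deterministic and must always succeed.
\end{definition}

In the adversarial model, the functions in $\U$ that disagree with at most $K$ responses therefore form an ambiguity set that contains $u^*$ and has diameter at most $2\eps$.

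\begin{definition}[Cube problem]
The unknown is a vector $x\in[-1,1]^n$. A query is a pair $(a,b)\in\R^n\times\R$, its size is the number of nonzero entries of $a$, and its correct response is $+1$ if and only if $a^\top x\ge b$. A scheme succeeds if its output satisfies $\|\hat x-x\|_\infty\le\eps$. The two error models are as above.
\end{definition}

This is the problem of eliciting the utilities of $n$ prizes $y_1,\dots,y_n\in(0,1)$. Indeed, every inequality $\sum_i a_iu^*(y_i)\ge b$ is a comparison of lotteries of the same size; compare~\cite{CPM}. To see this, write $[y]$ for the unit mass at $y$ and let
\begin{equation}\label{eq:realize}
\mu:=\sum_i a_i[y_i]-b\,[1]+\Big(b-\sum_i a_i\Big)[0].
\end{equation}
This signed measure has total mass zero, and $\int u^*d\mu=\sum_ia_iu^*(y_i)-b$. Take the normalized positive and negative parts of $\mu$ as the laws of $Y$ and $W$, or take $W=Y=0$ if $\mu=0$.

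\subsection{Main results}

We write $A\asymp B$ if $A/B$ lies between two positive constants.

\begin{theorem}[Optimal number of queries]\label{thm:main}
Let $N:=\eps^{-1/\nu}$. Put $\kappa:=\ln(N/\delta)$ in the random model and $\kappa:=K+2$ in the adversarial model. There is $\eps_0>0$ such that, for all $\eps\in(0,\eps_0]$, all $\delta$ or $K$, and all $s\in\{1,2,\dots,\infty\}$, the least number $m^*$ of queries of size at most $s$ with which $u^*\in\U$ can be elicited satisfies
\begin{equation}\label{eq:main}
m^*\asymp N\ln\kappa+\frac{N\kappa}{s}+\kappa .
\end{equation}
The number $\eps_0$ and the implied constants depend only on $L$ and $p$.
\end{theorem}

Solving~\eqref{eq:main} for $\eps$ gives Table~\ref{tab:rates}. In its last row, $\alpha>0$ is fixed and small enough that the term $\kappa$ in~\eqref{eq:main} uses at most half of the $m$ queries. The first row is the order that one expects from metric entropy~\cite{Bro} and from the sandwich algorithm~\cite{Rote}. In the second row, queries of size of order $\ln m/\ln\ln m$ are necessary and sufficient for the optimal rate.

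\begin{table}[ht]
\centering
\begin{tabular}{lcc}
\toprule
Responses & Queries of any size & Queries of bounded size\\
\midrule
No errors & $m^{-\nu}$ & $m^{-\nu}$\\
Random errors, $\delta$ fixed & $(\ln\ln m/m)^{\nu}$ & $(\ln m/m)^{\nu}$\\
At most $\alpha m$ arbitrary errors & $(\ln m/m)^{\nu}$ & no convergence\\
\bottomrule
\end{tabular}
\caption{Order of the smallest error attainable with $m$ queries.}\label{tab:rates}
\end{table}

In the cube problem we can find the leading constant. Let
\[
\I_p:=\ln2+p\ln p+(1-p)\ln(1-p)
\]
be the capacity of one response. In the adversarial model we use the convention $p=0$ and $\I_0=\ln 2$. In the cube problem, $\kappa$ stands for $\ln(n/\delta)$ in the random model and for $K+2$ in the adversarial model.

\begin{theorem}[Sharp constant]\label{thm:cube}
In either model, as $\eps\to0$ and $\kappa/n\to0$ in any manner, the least number of queries that solves the cube problem is
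\begin{equation}\label{eq:cube}
(1+o(1))\,\frac{n}{\I_p}\Big(\ln\frac1\eps+\frac12\ln\kappa\Big).
\end{equation}
\end{theorem}

The first term in~\eqref{eq:cube} is Shannon's bound for transmitting $x$. The second is the price of having to use comparisons. For fixed $\delta$ it equals $(1+o(1))\,n\ln\ln n/(2\I_p)$, and it dominates when $\eps$ tends to zero slowly.

\subsection{Guidance on the proofs}

Formula~\eqref{eq:cube} says that, in order to guarantee accuracy $\eps$ in every coordinate, one must attain accuracy $\eps/\sqrt\kappa$ in a typical direction.

\begin{itemize}
\item This is sufficient. A block of about $\kappa$ coordinates is then known to Euclidean accuracy $\eps$, and it is long enough to support an error-correcting code over the real numbers.
\item It is also necessary. Otherwise there are many directions in which $x$ can move by more than $2\eps$ at little cost. In the adversarial model, such a move changes at most $K$ responses. In the random model, one has to show that the moved points together carry posterior probability. The Gaussian simulation makes this possible.
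\item A utility function is determined to accuracy $\eps$ by $O(N)$ values, chosen in three rounds. Refining the accuracy in stages turns its elicitation into cube problems of constant accuracy.
\end{itemize}

\section{Coded utility split (CUS)}\label{sec:cus}

\subsection{Searching for one number}

\begin{lemma}\label{lem:search}
Let $T\ge2$. An unknown index $i^*\in\{1,\dots,T\}$ can be found by questions of the form ``is $i^*\ge t$?'' as follows.
\begin{itemize}
\item[(i)] Without errors, $\lceil\log_2T\rceil$ questions suffice.
\item[(ii)] Under random errors, for each fixed $\delta'\in(0,1/2)$, $(1+o(1))\ln T/\I_p$ questions suffice for failure probability at most $\delta'$, as $T\to\infty$.
\item[(iii)] For every integer $Q\ge14\ln T$, there is a search with $Q$ questions that is correct whenever at most $Q/10$ responses are wrong.
\end{itemize}
\end{lemma}

\begin{proof}
Part~(i) is bisection. Part~(ii) is contained in~\cite[Theorem~1.4]{DLU} and goes back to~\cite{BZ}. Results such as Part~(iii) are also well known~\cite{Pelc}. We give a short proof, which weighs pairs of candidates in the manner of~\cite{Das}.

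Let $w_i:=2^{-e}$, where $e$ is the number of responses so far that contradict $i$, and let $\Psi:=\sum_{i<j}w_iw_j$. Choose $t$ so that the pairs with $j\le t$ and the pairs with $j\ge t$ each carry at least half of $\Psi$. The response ``yes'' halves $w_i$ in every pair of the first kind, and ``no'' halves $w_j$ in every pair of the second kind. Hence $\Psi<T^2(3/4)^Q$ after $Q$ questions. Return an index of largest weight. If it differs from $i^*$, then both have weight at least $2^{-Q/10}$, so $4^{-Q/10}<T^2(3/4)^Q$. This is false for $Q\ge14\ln T$, since $\ln(4/3)-\frac1{10}\ln4>1/7$.
\end{proof}

\subsection{The scheme}

We use Kashin's theorem~\cite{Kas} in the following form. For each $\gamma\in(0,1]$ there is $c_\gamma\in(0,1]$ such that, for every $d\ge1$ and $D:=\lceil(1+\gamma)d\rceil$, some $D\times d$ matrix $G$ with orthonormal columns satisfies
\begin{equation}\label{eq:kashin}
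\|Gz\|_1\ge c_\gamma\sqrt D\,\|z\|_2\qquad\text{for all }z\in\R^d .
\end{equation}
The decoding step below is the $\ell_1$ decoder of Cand\`es and Tao~\cite{CT}.

\begin{algorithm}[CUS for a block $z\in{[-1,1]^d}$ of coordinates of $x$]\label{alg:cus}
Put $\rho:=c_\gamma^2/16$, $R:=\sqrt{2/\rho}$, $\eta:=c_\gamma\eps/(4\sqrt D)$ and $T:=\lceil2R/\eta\rceil$. Divide $[-R,R)$ into $T$ equal cells, closed on the left and open on the right.
\begin{enumerate}
\item For $j=1,\dots,D$, search for the cell that contains $(Gz)_j$, and let $\xi_j$ be the midpoint of the cell returned. A value outside $[-R,R)$ is assigned to the nearest end cell.
\item Return a solution $\hat z$ of the linear program $\min_{z'\in\R^d}\|\xi-Gz'\|_1$.
\end{enumerate}
\end{algorithm}

Each question in Step~1 compares $(Gz)_j$ with the left end of a cell, so it is a query of size at most $d$. For $\eps\le1$,
\begin{equation}\label{eq:T}
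\ln T=\ln(\sqrt d/\eps)+O_\gamma(1).
\end{equation}

\begin{lemma}\label{lem:decode}
If at most $\rho D/2$ searches return a wrong cell, then $\|\hat z-z\|_\infty\le\|\hat z-z\|_2\le\eps$.
\end{lemma}

\begin{proof}
Since $\|Gz\|_2^2\le D$, at most $D/R^2=\rho D/2$ entries of $Gz$ lie outside $[-R,R)$. Hence the vector $e:=\xi-Gz$ satisfies $|e_j|\le\eta$ outside a set $S$ of at most $\rho D$ indices. Let $h:=G(\hat z-z)$. By the optimality of $\hat z$,
\[
\|e\|_1\ge\|e-h\|_1\ge\|e_S\|_1-\|h_S\|_1+\|h_{S^c}\|_1-\|e_{S^c}\|_1 ,
\]
so $\|h\|_1-2\|h_S\|_1\le2\|e_{S^c}\|_1\le2D\eta$. Moreover $\|h_S\|_1\le\sqrt{\rho D}\,\|h\|_2=\frac14c_\gamma\sqrt D\,\|\hat z-z\|_2$. Together with~\eqref{eq:kashin} this gives $\frac12c_\gamma\sqrt D\,\|\hat z-z\|_2\le2D\eta$, which is the assertion.
\end{proof}

\subsection{Number of queries used by CUS}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:cube}]
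Fix $\gamma$ and let $d_0:=\lceil8\kappa/(\gamma\rho^2)\rceil$. As $\kappa/n\to0$, we may assume $d_0\le n$. Partition the coordinates into blocks of sizes between $d_0$ and $2d_0$, and apply Algorithm~\ref{alg:cus} to each. Since $d_0\ge1/\gamma$, there are at most $(1+2\gamma)n$ searches in all.

In the adversarial model we use Lemma~\ref{lem:search}(i). Each wrong response spoils at most one search, and $K\le\rho D/2$ in every block, so Lemma~\ref{lem:decode} applies.

In the random model we use Lemma~\ref{lem:search}(ii) with $\delta'=\rho/4$. The searches are independent. By Hoeffding's inequality, more than $\rho D/2$ searches of a block fail with probability at most $e^{-\rho^2D/8}\le e^{-\kappa}=\delta/n$. There are at most $n$ blocks.

By~\eqref{eq:T}, each search takes $(1+o(1))\ln(\sqrt\kappa/\eps)/\I_p$ queries in both models. Since $\gamma$ is arbitrary, the bound follows.
\end{proof}

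For Theorem~\ref{thm:main} we need a version that allows any size and any level of protection.

\begin{proposition}\label{prop:upper}
Let $n,s\ge1$, $k\ge2$ and $\eps\le1/2$. The cube problem can be solved with
\[
O\big(n\ln(k/\eps)+nk/s+k\big)
\]
queries of size at most $s$, in the adversarial model with $K\le k$, and in the random model with failure probability at most $ne^{-k}$. The constant depends only on $p$.
\end{proposition}

\begin{proof}
Take $\gamma=1$ and $d:=\min\{\lfloor k\rfloor,s,n\}$, so that $D=2d$. Cover the coordinates by at most $2n/d$ blocks of size $d$. In each block use Lemma~\ref{lem:search}(iii) with
\[
Q:=\big\lceil14\ln T+k/(\rho_0^2d)\big\rceil,\qquad \rho_0:=\rho/20 .
\]
By Lemma~\ref{lem:decode}, a block fails only if more than $\rho d\cdot Q/10$ of its $2dQ$ responses are wrong, that is, more than a fraction $\rho_0$. Since $2\rho_0dQ\ge k$, this does not happen in the adversarial model.

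In the random model, repeat each query a constant number of times and take the majority, so that its error probability is at most $\rho_0/2$. By Hoeffding's inequality, a block then fails with probability at most $e^{-\rho_0^2dQ}\le e^{-k}$.

The number of queries is $O(nQ)$. The bound follows from~\eqref{eq:T} and $nk/d\le2n+nk/s+k$.
\end{proof}

\section{Lower bounds for the cube problem}\label{sec:lower}

The following proposition completes the proof of Theorem~\ref{thm:cube}. It needs no upper bound on $\kappa$.

\begin{proposition}\label{prop:lower}
For each $\zeta\in(0,1)$ there are $n_0$ and $\eps_1>0$, depending only on $\zeta$ and $p$, with the following property. If $n\ge n_0$ and $\eps\le\eps_1$, then in either model every scheme for the cube problem needs at least $(1-\zeta)\,n\ln(\sqrt\kappa/\eps)/\I_p$ queries.
\end{proposition}

\subsection{Setup}\label{sec:setup}

Fix $\gamma\in(0,1/12]$. We assume that $\eps\le\gamma^2/8$ and that $n$ is large in terms of $\gamma$ and $p$. Let the unknown vector $X$ be uniform on the cube. In the adversarial model we consider the run in which all responses are correct, which is the case $p=0$ below.

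We may assume that every query has $a\ne0$, since the modeler can simulate the response to any other query. We may assume that the scheme is deterministic, by fixing its random seed so that the failure probability, averaged over $X$, is at most $\delta$. By adding queries whose responses are ignored, we may also assume that it asks exactly $m\ge n$ queries. This is harmless because the bound to be proved exceeds $n$ when $\eps$ is small.

Let $(a_t,b_t)$ be the $t$-th query, $Z_t\in\{\pm1\}$ its response, and $\theta_t(x):=a_t^\top x-b_t$. Only finitely many queries can occur, so almost surely $\theta_t(X)\neq0$ for all $t$. Given $X$ and the past, $Z_t=z$ has probability $\ell(z\theta_t(X))$, where
\[
\ell(\theta):=p+(1-2p)\mathbf 1\{\theta>0\}.
\]

Let $\hat x$ be the output, and define
\[
\Omega:=\{x\in[-1,1]^n:\|x-\hat x\|_\infty<\eps\},\quad
J:=\{i:|\hat x_i|>1-3\eps\},\quad
J_X:=\{i:|X_i|>1-4\eps\}.
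\]
Up to a null event, success means $X\in\Omega$, and it implies $J\subseteq J_X$. Since $\E|J_X|=4\eps n$,
\begin{equation}\label{eq:boundary}
\PP(|J_X|>\gamma n/2)\le8\eps/\gamma\le\gamma .
\end{equation}
We call a family of vectors $v$ \emph{admissible} if they vanish on $J$, satisfy $\|v\|_\infty=1$, and are at $\ell_\infty$-distance at least $1$ from one another. The translates $\Omega+2\eps v$ then lie in the cube, and they are disjoint from one another and from $\Omega$.

We also use the Cauchy--Binet formula
\begin{equation}\label{eq:CB}
\det\Big(\Id+\sum_{t=1}^mc_ta_ta_t^\top\Big)=\sum_{S\subseteq\{1,\dots,m\},\ |S|\le n}\Gamma_S\prod_{t\in S}c_t ,
\end{equation}
where $\Gamma_S\ge0$ is the Gram determinant of $(a_t)_{t\in S}$ and $\Gamma_\emptyset=1$.

\subsection{How closely the queries can surround the true vector}

The matrix
\[
H:=\Id+\sum_{t=1}^m\frac{a_ta_t^\top}{\theta_t(X)^2}
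\]
is the identity plus the Hessian at $X$ of the logarithmic barrier of the query hyperplanes. Its determinant is large when the hyperplanes pass close to $X$ in many directions. The next lemma shows that it can grow only at the rate set by the capacity.

\begin{lemma}\label{lem:det}
Let $C_1:=4+2\ln(2/\gamma^2)$. With probability at least $1-\gamma$,
\[
(1-\gamma)\ln\det H\le(2\I_p+4\gamma)m+C_1n .
\]
\end{lemma}

\begin{proof}
We compare the law $\PP$ of $(X,Z_1,\dots,Z_m)$ with a law $\QQ$ under which $X$ is standard Gaussian and the $Z_t$ are independent fair signs, independent of $X$.

\step{Step 1.} Under $\QQ$, condition on the responses, which fixes the queries. Take a set $S$ with $\Gamma_S>0$ and reveal $\theta_t(X)$, $t\in S$, in order. Given the earlier ones, $\theta_t(X)$ is Gaussian. Its standard deviation is the distance from $a_t$ to the span of the earlier vectors, and the product of the squares of these distances is $\Gamma_S$. For a standard Gaussian $g$ and any real $\mu$,
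\[
\E|\mu+g|^{-(1-\gamma)}\le1+\frac1{\sqrt{2\pi}}\int_{-1}^1|y|^{\gamma-1}dy\le\frac2\gamma .
\]
Hence $\E_\QQ\big(\Gamma_S\prod_{t\in S}\theta_t(X)^{-2}\big)^{(1-\gamma)/2}\le(2/\gamma)^n$. The number of sets $S$ in~\eqref{eq:CB} is at most $\gamma^{-n}\sum_j\binom mj\gamma^j\le\gamma^{-n}e^{\gamma m}$. Since $y\mapsto y^{(1-\gamma)/2}$ is subadditive,
\[
\E_\QQ(\det H)^{(1-\gamma)/2}\le(2/\gamma^2)^ne^{\gamma m}.
\]
By Markov's inequality, the asserted bound fails with $\QQ$-probability at most $e^{-(\I_p+\gamma)m-2n}$.

\step{Step 2.} On the cube, the uniform density is at most $2^{-n}(2\pi e)^{n/2}\le e^n$ times the Gaussian density. Therefore
\[
\frac{d\PP}{d\QQ}\le e^n\prod_{t=1}^m2\ell(Z_t\theta_t(X)).
\]
Under $\PP$, the variables $\ln\big(2\ell(Z_t\theta_t(X))\big)$ are independent, identically distributed and bounded, with mean $\I_p$. Since $m\ge n$ is large, their sum is at most $(\I_p+\gamma)m$ with probability at least $1-\gamma/2$. By Step~1, the asserted bound fails with $\PP$-probability at most $\gamma/2+e^{-n}\le\gamma$.
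\end{proof}

A bound on a determinant yields many directions that are long in the supremum norm and on which the quadratic form is small.

\begin{lemma}\label{lem:flat}
Let $B\succeq\Id$ be a symmetric $n\times n$ matrix with $\det B\le\Lambda^{(1-\gamma)n}$, where $\Lambda>1$. Let $J'$ be a set of at most $\gamma n/2$ indices. Then there are at least $\gamma n/4$ vectors $v^l$ that vanish on $J'$ and satisfy
\[
\|v^l\|_\infty=1,\qquad (v^l)^\top Bv^l\le4\Lambda/\gamma,\qquad\|v^l\pm v^{l'}\|_\infty\ge1\quad(l\ne l').
\]
\end{lemma}

\begin{proof}
All eigenvalues of $B$ are at least $1$, so at most $(1-\gamma)n$ of them exceed $\Lambda$. Hence there is a subspace $F$ of dimension at least $\gamma n/2$ whose vectors vanish on $J'$ and satisfy $v^\top Bv\le\Lambda\|v\|_2^2$.

Repeat the following as long as $\dim F\ge\gamma n/4$. Let $P$ be the orthogonal projection onto $F$, and let $P_{ii}$ be its largest diagonal entry. Since $\operatorname{tr}P=\dim F$, we have $P_{ii}\ge\gamma/4$. Let $v$ be the $i$-th column of $P$ divided by $P_{ii}$. Then $v\in F$, $v_i=1$, $|v_j|\le\sqrt{P_{jj}/P_{ii}}\le1$ and $\|v\|_2^2=1/P_{ii}\le4/\gamma$. Select $v$, and replace $F$ by its subspace of vectors whose $i$-th entry is zero.

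Each repetition lowers the dimension by one, so at least $\gamma n/4$ vectors are selected. Each of them has an entry equal to $1$ at which all later ones vanish.
\end{proof}

\subsection{Gaussian simulation of random responses}

In this subsection $p>0$. We first write the step function $\ell$ as a nonnegative mixture of Gaussian densities, in which the narrow ones matter only near the jump. The telescoping construction follows the idea of the Bernoulli factory of Keane and O'Brien~\cite{KO}.

Let $\phi_\tau$ be the centered Gaussian density with standard deviation $\tau$, and let $\Phi$ be the standard Gaussian distribution function. For $\omega\ge1$ put
\[
r_k:=\omega^22^{-k},\qquad\tau_k:=\frac{r_k}{\omega(k+1)}\quad(k\ge0),\qquad e_k:=\Phi(-\omega k/2)\quad(k\ge1).
\]
We have $\tau_0=\omega$, $e_k\le e^{-\omega^2k^2/8}$ and $\tau_k^{-2}\le4^k(k+1)^2$. So we can fix $\omega$, depending on $\gamma$ and $p$, such that
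\begin{equation}\label{eq:omega}
\sum_{k\ge1}e_k\le p\qquad\text{and}\qquad\ln(1+\tau_0^{-2})+\sum_{k\ge1}4e_k\ln(1+\tau_k^{-2})\le\gamma^2 .
\end{equation}

\begin{lemma}\label{lem:mixture}
There are bounded functions $h_k\ge0$, $k\ge0$, such that the convolutions $g_k:=\phi_{\tau_k}*h_k$ satisfy
\begin{itemize}
\item[(i)] $\sum_{k\ge0}g_k(\theta)=\ell(\theta)$ for all $\theta\ne0$;
\item[(ii)] $g_k(\theta)\le2e_k$ whenever $k\ge1$ and $|\theta|\ge4r_k$.
\end{itemize}
\end{lemma}

\begin{proof}
For $k\ge1$ let $\tau_k':=(\tau_{k-1}^2-\tau_k^2)^{1/2}\in(0,\tau_{k-1})$, and define
\begin{align*}
h_0(y)&:=(1-2p)\mathbf 1\{y\ge r_0\}+p-(1-2p)\sum_{k\ge1}e_k,\\
h_k(y)&:=(1-2p)\Big[\mathbf 1\{y\ge r_k\}-\Phi\Big(\frac{y-r_{k-1}}{\tau_k'}\Big)+e_k\Big].
\end{align*}
By~\eqref{eq:omega}, $h_0\ge0$. Clearly $h_k(y)\ge0$ for $y\ge r_k$. For $y<r_k=r_{k-1}/2$, the argument of $\Phi$ is at most $-r_{k-1}/(2\tau_{k-1})=-\omega k/2$, so again $h_k(y)\ge0$.

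\step{Part (i).} Let $F_k(\theta):=\Phi((\theta-r_k)/\tau_k)$. Variances add under convolution, so
\[
g_0=(1-2p)F_0+p-(1-2p)\sum_{k\ge1}e_k,\qquad g_k=(1-2p)(F_k-F_{k-1}+e_k).
\]
The sum telescopes to $p+(1-2p)\lim_kF_k(\theta)=\ell(\theta)$.

\step{Part (ii).} If $\theta\ge4r_k=2r_{k-1}$, then $F_k(\theta)-F_{k-1}(\theta)\le1-F_{k-1}(\theta)\le\Phi(-\omega k)\le e_k$. If $\theta<0$, then $F_k(\theta)-F_{k-1}(\theta)\le F_k(\theta)\le\Phi(-\omega(k+1))\le e_k$.
\end{proof}

We now reveal which component of the mixture produced each response. This makes the posterior Gaussian. The essential point is that its precision matrix is not much larger, in determinant, than $H$.

\begin{lemma}\label{lem:record}
On an enlarged probability space there are a random record $\mathcal R$, which contains $Z_1,\dots,Z_m$, and a symmetric matrix $B\succeq\Id$ determined by $\mathcal R$, with the following properties.
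\begin{itemize}
\item[(i)] The conditional density of $X$ given $\mathcal R$ equals, on the cube, the exponential of a quadratic polynomial with Hessian $-(B-\Id)$.
\item[(ii)] With probability at least $1-\gamma$, $(1-\gamma)\ln\det B\le\ln\det H+\gamma m+C_2n$, where $C_2\ge0$ depends only on $\gamma$ and $p$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $B_0:=\Id$. At step $t$ put $\sigma_t:=(a_t^\top B_{t-1}^{-1}a_t)^{1/2}$. Given $X$ and the past, draw a triple $(Z_t,k_t,V_t)\in\{\pm1\}\times\{0,1,\dots\}\times\R$ with density
\begin{equation}\label{eq:triple}
(z,k,y)\longmapsto h_k(y)\,\phi_{\tau_k}\big(z\theta_t(X)/\sigma_t-y\big).
\end{equation}
By Lemma~\ref{lem:mixture}(i), summing over $k$ and integrating over $y$ gives $\ell(z\theta_t(X))$. So~\eqref{eq:triple} is a probability density, and $(X,Z_1,\dots,Z_m)$ has its original law. The scheme sees only the $Z_t$. Set
\[
c_t:=(\sigma_t\tau_{k_t})^{-2},\qquad B_t:=B_{t-1}+c_ta_ta_t^\top,\qquad B:=B_m,\qquad\mathcal R:=(Z_t,k_t,V_t)_{t\le m}.
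\]

\step{Part (i).} The quantities $a_t$, $b_t$ and $\sigma_t$ are functions of the earlier triples. For a fixed record, the product of the densities~\eqref{eq:triple} is therefore, as a function of $X$, the exponential of a quadratic polynomial with Hessian $-\sum_tc_ta_ta_t^\top$. Bayes' formula gives the assertion.

\step{Part (ii).} We have $\det B_t/\det B_{t-1}=1+c_t\sigma_t^2=1+\tau_{k_t}^{-2}$, so
\begin{equation}\label{eq:detB}
\ln\det B=\sum_{t=1}^m\ln(1+\tau_{k_t}^{-2}).
\end{equation}
Call step $t$ \emph{near} if $k_t\ge1$ and $|\theta_t(X)|<4r_{k_t}\sigma_t$, and \emph{far} otherwise.

By Lemma~\ref{lem:mixture}(ii), for each $k\ge1$ the conditional probability that step $t$ is far with $k_t=k$ is at most $4e_k$. By~\eqref{eq:omega}, the far steps contribute at most $\gamma^2m$ to~\eqref{eq:detB} in expectation. With probability at least $1-\gamma$ they contribute at most $\gamma m$.

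For the near steps, let $B_t'$ be $\Id$ plus the sum of $c_ia_ia_i^\top$ over the near steps $i\le t$. Since $B'_{t-1}\preceq B_{t-1}$, every near step satisfies
\[
1+\tau_{k_t}^{-2}=1+c_ta_t^\top B_{t-1}^{-1}a_t\le1+c_ta_t^\top(B'_{t-1})^{-1}a_t=\frac{\det B_t'}{\det B_{t-1}'} .
\]
Thus the near steps contribute at most $\ln\det B_m'$ to~\eqref{eq:detB}. Because $\tau_k^{-2}$ grows exponentially in $k$, there is $C_2\ge0$ with $16\omega^2(k+1)^2\le e^{C_2}(1+\tau_k^{-2})^\gamma$ for all $k$. At a near step it follows that
\[
c_t\le\frac{16r_{k_t}^2}{\tau_{k_t}^2\,\theta_t(X)^2}=\frac{16\omega^2(k_t+1)^2}{\theta_t(X)^2}\le\frac{e^{C_2}(1+\tau_{k_t}^{-2})^\gamma}{\theta_t(X)^2}.
\]
By~\eqref{eq:detB}, every set $S$ of at most $n$ near steps satisfies $\prod_{t\in S}c_t\le e^{C_2n}(\det B)^\gamma\prod_{t\in S}\theta_t(X)^{-2}$. Comparing the expansions~\eqref{eq:CB} of $\det B_m'$ and $\det H$ term by term gives
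\[
\ln\det B_m'\le C_2n+\gamma\ln\det B+\ln\det H .
\]
Adding the contribution of the far steps completes the proof.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:lower}}

Put $C_2:=0$ in the adversarial model, and define $\Lambda>1$ by
\begin{equation}\label{eq:Lambda}
(1-\gamma)^3\,n\ln\Lambda=(2\I_p+5\gamma)m+(C_1+C_2)n .
\end{equation}
We show that in both models
\begin{equation}\label{eq:goal}
\Lambda\ge\frac{\gamma\kappa}{72\,\eps^2}.
\end{equation}

\step{Case 1: adversarial model.} By Lemma~\ref{lem:det} and~\eqref{eq:boundary}, there is a value $x$ of $X$ for which all $\theta_t(x)\neq0$, $\det H\le\Lambda^{(1-\gamma)n}$ and $|J_X|\le\gamma n/2$. Take one vector $v$ from Lemma~\ref{lem:flat}, applied to $H$ and $J_X$. Then $x':=x+3\eps v$ lies in the cube. The $t$-th response given for $x$ is wrong for $x'$ only if $|\theta_t(x)|\le3\eps|a_t^\top v|$. The number of such $t$ is at most
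\[
9\eps^2\sum_{t=1}^m\frac{(a_t^\top v)^2}{\theta_t(x)^2}\le9\eps^2\,v^\top Hv\le\frac{36\eps^2\Lambda}{\gamma}.
\]
No output is within $\eps$ of both $x$ and $x'$. So this number is at least $K+1\ge\kappa/2$, which gives~\eqref{eq:goal}.

\step{Case 2: random model.} Let $\mathcal E$ be the event that $\det B\le\Lambda^{(1-\gamma)n}$ and $|J|\le\gamma n/2$. It is determined by $\mathcal R$. By Lemmas~\ref{lem:det} and~\ref{lem:record}, its first condition holds with probability at least $1-2\gamma$. Together with~\eqref{eq:boundary}, this gives
\[
\PP(\{X\in\Omega\}\cap\mathcal E)\ge1-\delta-3\gamma\ge1/4 .
\]
Fix a record in $\mathcal E$, and let $f$ be the conditional density of $X$. Apply Lemma~\ref{lem:flat} to $B$ and $J$. The resulting vectors $\pm v^l$ form an admissible family. For $x\in\Omega$ and $h=2\eps v^l$, Lemma~\ref{lem:record}(i) gives
\[
f(x+h)+f(x-h)\ge2\sqrt{f(x+h)f(x-h)}=2f(x)\,e^{-h^\top(B-\Id)h/2}\ge2f(x)\,e^{-8\eps^2\Lambda/\gamma}.
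\]
Integrate over $x\in\Omega$ and sum over $l$. The translates are disjoint and miss $\Omega$, so
\[
\PP(X\notin\Omega\mid\mathcal R)\ge\frac{\gamma n}{2}\,e^{-8\eps^2\Lambda/\gamma}\;\PP(X\in\Omega\mid\mathcal R).
\]
Averaging over the records in $\mathcal E$ yields
\begin{equation}\label{eq:double}
\delta\ge\frac{\gamma n}{8}\,e^{-8\eps^2\Lambda/\gamma}.
\end{equation}
Hence $8\eps^2\Lambda/\gamma\ge\kappa-\ln(8/\gamma)\ge\kappa/2$ for large $n$, which gives~\eqref{eq:goal}.

\smallskip
Substituting~\eqref{eq:goal} into~\eqref{eq:Lambda}, we obtain
\[
(2\I_p+5\gamma)\,m\ge2(1-\gamma)^3\,n\ln(\sqrt\kappa/\eps)-\big(C_1+C_2+\ln(72/\gamma)\big)n .
\]
Here $\kappa\ge1$. Choose first $\gamma$ and then $\eps_1$ small enough, and the proposition follows. \qed

\begin{remark}
By~\eqref{eq:Lambda} and~\eqref{eq:double}, the failure probability can decrease at most doubly exponentially in the number $m/n$ of queries per coordinate. Doubly exponential decay is familiar from the feedback scheme of Schalkwijk and Kailath~\cite{SK} for Gaussian channels.
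\end{remark}

\subsection{Queries of small size}

\begin{proposition}\label{prop:sparse}
Let $n\ge64$, $\eps\le1/64$ and $s\le n$. In either model, every scheme for the cube problem with queries of size at most $s$ needs at least $c\,n\kappa/s$ queries, where $c>0$ depends only on $p$.
\end{proposition}

\begin{proof}
In the adversarial model, run the scheme on $x=0$ with correct responses. Some coordinate occurs in at most $sm/n$ queries. Changing it to $3\eps$ makes at most $sm/n$ responses wrong, so $sm/n\ge K+1$.

In the random model, let $X$ be uniform, fix the seed, and define $\Omega$, $J$ and $J_X$ as in Section~\ref{sec:setup}. Since $\PP(|J_X|>n/4)\le16\eps\le1/4$,
\begin{equation}\label{eq:quarter}
\PP(X\in\Omega,\ |J|\le n/4)\ge1/4 .
\end{equation}
Fix responses with $|J|\le n/4$. At least $n/2$ coordinates outside $J$ occur in at most $4sm/n$ queries each, and their unit vectors form an admissible family. A shift in one such coordinate changes at most $4sm/n$ factors of the likelihood, each by a ratio of at least $p/(1-p)$. Summing over the translates of $\Omega$ as in Case~2 above gives
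\[
\delta\ge\frac n8\Big(\frac p{1-p}\Big)^{4sm/n}.
\]
The assertion follows because $\ln(n/(8\delta))\ge\kappa/2$.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}\label{sec:proofmain}

\subsection{Choosing the outcomes in three rounds}

Refining a grid where the slope changes is a classical way to approximate a convex function~\cite{Rote}. We need a version with inexact values, a bounded number of rounds and an unknown reference point. The outcomes selected in a round may depend only on the values received in earlier rounds.

\begin{lemma}\label{lem:rounds}
Let $C_0:=4L+15$. For each integer $q\ge1$ there is a procedure with at most three rounds that has the following property. If it receives the values of $u\in\U$ at the selected outcomes with errors at most $q^{-\nu}$, then it selects at most $C_0q$ outcomes and returns a function $\hat u$ with $\|\hat u-u\|_\infty\le C_0q^{-\nu}$.
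\end{lemma}

\begin{proof}
Let $h:=1/q$. For $\U_{IC}$, linear interpolation on the grid of mesh $h$ has error at most $(L+1)h$. It remains to treat $u\in\U_S$, with reference point $y_0$ and errors at most $h^2$. Let $\Delta_i:=[(i-1)h,ih]$ for $i=1,\dots,q$, and let $\beta_i$ be the slope of the chord of $u$ over $\Delta_i$. We use three facts.
\begin{itemize}
\item[(a)] The right derivative $u'$ takes values in $[0,L]$, and it first increases and then decreases. So its total variation is at most $2L$. Since $\beta_i$ is its average over $\Delta_i$, we have $\sum_i|\beta_{i+1}-\beta_i|\le2L$.
\item[(b)] For $1<i<q$, $u'\ge\min\{\beta_{i-1},\beta_{i+1}\}$ almost everywhere on $\Delta_i$. Indeed, $u'\ge\beta_{i-1}$ on the part of $\Delta_i$ to the left of $y_0$, and $u'\ge\beta_{i+1}$ on the part to the right.
\item[(c)] Call $\Delta_i$ \emph{regular} if $1<i<q$ and $y_0$ is not in the interior of $\Delta_{i-1}\cup\Delta_i\cup\Delta_{i+1}$. On a regular cell, $u'\le\max\{\beta_{i-1},\beta_{i+1}\}$ almost everywhere. At most five cells are not regular.
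\end{itemize}

\step{Round 1.} Select the grid points $ih$, $0<i<q$. Their values give estimates $\hat\beta_i$ with $|\hat\beta_i-\beta_i|\le2h$. For $1<i<q$ put
\[
n_i:=\big\lceil|\hat\beta_{i+1}-\hat\beta_{i-1}|/h\big\rceil+4,\qquad\mu_i:=\min\{\hat\beta_{i-1},\hat\beta_{i+1}\}-2h .
\]
Then $|\beta_{i+1}-\beta_{i-1}|\le n_ih$, and (a) gives $\sum_in_i\le(4L+9)q$. By (b), the function $u_i(y):=u(y)-\mu_iy$ is nondecreasing on $\Delta_i$.

\step{Round 2.} For $1<i<q$, divide $\Delta_i$ into $n_i$ equal parts and select the division points. \emph{Accept} $\Delta_i$ if the observed increase of $u_i$ over each part is at most $4h^2$. On a regular cell, (c) gives $u_i'\le n_ih+4h\le2n_ih$. The true increase over a part is then at most $2h^2$, so every regular cell is accepted. On any accepted cell, $u_i$ is monotone and increases by at most $6h^2$ over each part. Hence $u$ is within $6h^2$ of its chord on each part.

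\step{Round 3.} At most five cells, including the first and the last, have not been accepted. Divide each of them into $q$ equal parts and select the division points. On each part, $u$ is within $Lh^2$ of its chord.

\smallskip
On every cell, interpolate linearly the received values at the points of its last subdivision. The error is at most $(L+7)h^2$, and at most $(4L+15)q$ outcomes have been selected.
\end{proof}

\subsection{Upper bound}

Let $\bar\jmath$ be the least integer with $C_02^{-\nu\bar\jmath}\le\eps$, so that $2^{\bar\jmath}\asymp N$. We run the procedure of Lemma~\ref{lem:rounds}. The values for each round come from one application of Proposition~\ref{prop:upper}, with the queries realized by~\eqref{eq:realize}. If the procedure ever asks for more outcomes than the lemma allows, we stop. The bounds on the number of queries below therefore hold in every run.

In both cases below, at most $2C_02^{\bar\jmath}\le C_3N$ outcomes are selected, for a constant $C_3\ge1$. We take $k:=\kappa+\ln C_3$, and $\eps_0$ so small that $\kappa\ge2$. In the adversarial model $k\ge K$, so every application succeeds. In the random model, the probability that some application is the first to fail is at most $C_3Ne^{-k}=\delta$.

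\step{Case 1: $\kappa\ge\sqrt N$.} Run the procedure once, with $q=2^{\bar\jmath}$. The vector of utility values in a round lies in the cube, and we determine it to accuracy $q^{-\nu}$. Since $\ln(kq^\nu)=O(\ln\kappa)$, the three rounds take $O(N\ln\kappa+N\kappa/s+\kappa)$ queries.

\step{Case 2: $\kappa<\sqrt N$.} Let $\hat u_0:=0$. For $j=1,\dots,\bar\jmath$, run the procedure with $q=2^j$, and call its output $\hat u_j$. Suppose inductively that $\|\hat u_{j-1}-u^*\|_\infty\le C_02^{-\nu(j-1)}$. For the outcomes $y_i$ of a round, the numbers
\[
x_i:=\frac{u^*(y_i)-\hat u_{j-1}(y_i)}{C_02^{-\nu(j-1)}}
\]
lie in $[-1,1]$, and it suffices to determine them to the constant accuracy $2^{-\nu}/C_0$. Then $\|\hat u_j-u^*\|_\infty\le C_02^{-\nu j}$. The number of queries is
\[
\sum_{j=1}^{\bar\jmath}O\big(2^j\ln\kappa+2^j\kappa/s+\kappa\big)=O\big(N\ln\kappa+N\kappa/s+\kappa\ln N\big),
\]
and $\kappa\ln N\le\sqrt N\ln N\le N$.

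\subsection{Lower bound}\label{sec:embed}

Let $\lambda:=\frac12\min\{1,L-1\}$. Let $\psi(t):=\sin^2(\pi t)$ on $[0,1]$ and $\psi(t):=0$ elsewhere. For $x\in[-1,1]^n$ define
\[
u_x(y):=y+\lambda y(1-y)+w\sum_{i=1}^nx_i\,\psi(ny-i+1),\qquad w:=\frac{\lambda}{\pi^2n^\nu}.
\]
The function $\psi$ is continuously differentiable, with $|\psi'|\le\pi$ and $|\psi''|\le2\pi^2$ almost everywhere. So $u_x'\in[1-2\lambda,1+2\lambda]\subseteq[0,L]$, and $u_x\in\U_{IC}$. If $\nu=2$, then also $u_x''\le0$, so $u_x\in\U_{cv}\subset\U_S$.

A query of size at most $s$ about $u_x$ is a query of size at most $\min\{s,n\}$ about $x$. An estimate of $u_x$ with error $\eps$, evaluated at the points $(i-\frac12)/n$, gives an estimate of $x$ with error $\eps/w$.

Take $\eps_1\le1/64$ from Proposition~\ref{prop:lower} with $\zeta=1/2$, and let $n$ be the largest integer with $\eps/w\le\eps_1$. For small $\eps$ we have $n\asymp N$, $w\asymp\eps$ and $\ln(n/\delta)\ge\frac12\ln(N/\delta)$. Proposition~\ref{prop:lower} gives $m^*\ge cN\ln\kappa$. Proposition~\ref{prop:sparse} gives $m^*\ge cN\kappa/s$ and $m^*\ge c\kappa$. Here $c>0$ depends only on $L$ and $p$. This proves Theorem~\ref{thm:main}. \qed

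\section{Extension to logit errors}\label{sec:ext}

In the logit model of~\cite{SV,CL}, the response is $+1$ with probability $F\big((\E[u^*(Y)]-\E[u^*(W)])/\sigma\big)$, independently of the past. Here $F(t):=1/(1+e^{-t})$, and we take the scale $\sigma>0$ to be fixed and known. Close comparisons now carry little information, and large lotteries no longer help. For concave functions, the order below is consistent with the bounds of~\cite{SJSG} for noisy evaluations.

\begin{theorem}\label{thm:logit}
In the logit model, for all small $\eps$, all $\delta\in(0,1/2]$ and all $s\ge1$, the least number of queries of size at most $s$ that gives accuracy $\eps$ with probability at least $1-\delta$ satisfies $m^*\asymp N\eps^{-2}\ln(N/\delta)$. The constants depend only on $L$ and $\sigma$.
\end{theorem}

\begin{proof}
For the upper bound, run the procedure of Lemma~\ref{lem:rounds} once, with $q=2^{\bar\jmath}$. To estimate $u^*(y)$, repeat the query $Y=y$, $W=0$, whose response is $+1$ with probability $F(u^*(y)/\sigma)$. The derivative of $F$ is bounded below on $[0,1/\sigma]$. By Hoeffding's inequality, $O(\eps^{-2}\ln(N/\delta))$ repetitions give accuracy $q^{-\nu}$ with failure probability at most $\delta/(C_0q)$.

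For the lower bound, use the functions $u_x$ and the numbers $n$, $w$ and $\eps_1$ of Section~\ref{sec:embed}. We argue as in Proposition~\ref{prop:sparse}, with accuracy $\eps_1$. The difference of expected utilities in query $t$ is $a_t^\top x-b_t$, with $\|a_t\|_2\le\|a_t\|_1\le2w$. Fix responses with $|J|\le n/4$. At least $n/2$ indices $i\notin J$ satisfy $\sum_ta_{t,i}^2\le16w^2m/n$. Let $h$ be $2\eps_1$ times the unit vector of such an index. Since $(\ln F)''\ge-1/4$, the posterior density $f$ satisfies
\[
f(x+h)+f(x-h)\ge2f(x)\exp\big(-8\eps_1^2w^2m/(\sigma^2n)\big)\qquad(x\in\Omega).
\]
Summing over the translates of $\Omega$ and using~\eqref{eq:quarter} gives $\delta\ge\frac n4\exp\big(-8\eps_1^2w^2m/(\sigma^2n)\big)$. Since $n\asymp N$ and $w\asymp\eps$, the bound follows.
\end{proof}

For fixed $\delta$, the optimal error under logit responses is therefore of order $(\ln m/m)^{2/5}$ for $\U_{cv}$ and $\U_S$, and of order $(\ln m/m)^{1/3}$ for $\U_{IC}$.

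\section{Concluding remarks}\label{sec:conc}

We have determined the cost of response errors in utility elicitation. Without errors, the simple queries used by MUS are as good as any others, up to a constant factor. With errors whose probability does not depend on the stakes, or with arbitrary errors, the design of the lotteries matters. Lotteries with several outcomes lower the overhead from $\kappa$ to $\ln\kappa$, and no questionnaire can lower it further.

The results have limits. The constants of CUS come from Kashin's theorem and are large, and we have not tested the scheme numerically. Theorem~\ref{thm:main} does not track the dependence on $L$ or $p$, and the leading constant is known only for the cube problem. For S-shaped utility functions we recover the function but not the reference point, which need not be unique. Finally, a human DM may err more often as the lotteries become more complex. Finding the best query size under such a model is a natural next question.

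\end{document}
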